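# The Smallest Safe Trial: A Sharp Stein Effect for Sample Size When Combining Observational and Experimental Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking a trial's stratum estimates toward observational estimates can lower risk whatever the confounding. We ask how much of the trial can be omitted under the same guarantee. We work in the Gaussian model with known variances and continuous enrollment. A sequential procedure is *safe* if it never exceeds the planned enrollment in any stratum and, for every observational bias, has weighted squared-error risk at most that of the planned trial's difference in means.

Take $K\to\infty$ equal strata and $n$ planned units, and fix $b<1$. Over all cases in which the observational loss is at most $b$ times the planned risk, the smallest worst-case expected enrollment of a safe procedure is

$$(1+o(1))\,\frac{\sqrt{2/(\pi e)}}{\bar b-b}\cdot\frac nK\log K,\qquad\text{where }\bar b>1\text{ solves }\int_b^{\bar b}\log x\,dx=0 .$$

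For $b>1$ it is $(1-1/b+o(1))n$. For unequal strata satisfying mild balance conditions, a weighted entropy replaces $(n/K)\log K$. We also give an explicit procedure that is safe whenever no stratum carries more than $1/18$ of the planned risk.

## 1 Introduction

Randomized trials are trustworthy and costly. Observational databases are cheap, but their bias is unknown. Rosenman, Basse, Owen and Baiocchi (2020) showed that the two can be combined without assumptions about confounding. Given enough strata, shrinking the trial estimates toward the observational ones dominates the trial estimates alone.

That gain arrives after the trial has been paid for. A sponsor may prefer to take it in the form of fewer participants. Suppose a planned trial would be accurate enough, and an observational study that might be just as accurate is already in hand. How few units can be randomized, if neither the risk nor the sample size may ever exceed that of the plan?

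We answer this question in the Gaussian model with known variances. When the observational estimates are better than the planned ones by a constant factor, a trial of $K$ equal strata can be cut to a constant times $\log K$ strata's worth of units, and no further. When they are worse, the same guarantee still holds.

We make three contributions.

1. We construct a sequential procedure that dominates the planned trial exactly, for every bias, under a checkable condition on the weights (Theorem 1).
2. We find the smallest possible expected enrollment as $K\to\infty$, including its leading constant. The lower bound covers all adaptive designs within the plan and all estimators (Theorem 2).
3. We delimit the phenomenon. Under Neyman allocation, the worst-case enrollment becomes linear in $n$ once the observational loss may exceed the planned risk (Theorem 3). With equal strata, designs that enroll all strata at the same pace need at least order $n/\sqrt K$ units (Proposition 1).

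Section 2 reviews earlier work and Section 3 states the model. Section 4 develops the procedure, Section 5 treats optimality, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Literature

Green and Strawderman (1991) combined an unbiased and a biased estimator by James–Stein shrinkage. Rosenman et al. (2020) treated unequal variances and weighted loss by minimizing an unbiased risk estimate. For a scalar effect, the limits of adapting to unknown bias are studied by Chen, Zhang and Ye (2021) and by Armstrong, Kline and Sun (2023).

Design came next. Rosenman and Miratrix (2022) allocate a fixed budget to suit a shrinkage estimator. Rosenman and Hunter (2026) allocate a fixed budget adaptively by minimizing estimated shrinkage risk. You (2026) designs experiments under an empirical Bayes prior learned from earlier studies. These papers do not seek the smallest trial that retains dominance for every bias.

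Our criterion is that of Natarajan and Strawderman (1985). They showed that two-stage James–Stein procedures can improve on a fixed-size sample mean in both risk and sample size. Their procedures observe all coordinates together. We determine the best possible saving when coordinates can be sampled separately.

A related literature tests a proposed mean vector before using it. With whole-vector observations, testing is cheaper than estimation by a factor $\sqrt K$ (Ingster and Suslina, 2003). Bhattacharyya et al. (2024) use this to learn Gaussians from imperfect advice. Unequal effort across coordinates is also known to make testing cheaper: see Levin's work-investment strategy (Goldreich, 2014) and Lee and Valiant (2021). Maiti, Xu and Jamieson (2026) estimate a Euclidean norm from adaptive linear measurements. Such results give error probabilities, and sample sizes up to constant or logarithmic factors. Our problem requires an exact risk inequality at every parameter value, and we obtain the exact leading constant.

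Several of our tools are classical:

- Stein's (1981) identity and his truncated shrinkage estimator;
- martingale and image methods for Brownian boundaries (Robbins and Siegmund, 1970; Lerche, 1986);
- the critical role of the boundary $|x|=\sqrt t$ (Shepp, 1967);
- the sequential test for a Poisson rate (Dvoretzky, Kiefer and Wolfowitz, 1953);
- conditioning on the final data, as in stochastic curtailment (Lan, Simon and Halperin, 1982).

## 3 Notation, Assumptions, and Set-Up

### 3.1 Setup

There are $K$ strata, with treatment effects $\tau_k$. A completed observational study supplies estimates $\hat\tau_{ok}$. We condition on that study and assume nothing about it. Risk inequalities that hold conditionally also hold on average.

The planned trial has $n_k>0$ units in stratum $k$, where its difference in means has known variance $\sigma_k^2$. Write $n=\sum_kn_k$ and $n_{\max}=\max_kn_k$. Let $\hat\tau_{rk}(t)$ be the difference in means once a fraction $t\in[0,1]$ of stratum $k$ has been enrolled.

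**Assumption 1 (Gaussian accrual).** With $\theta_k=(\tau_k-\hat\tau_{ok})/\sigma_k$,

$$X_k(t):=t\,\{\hat\tau_{rk}(t)-\hat\tau_{ok}\}/\sigma_k=\theta_kt+B_k(t),$$

where the $B_k$ are independent standard Brownian motions.

This is the sequential form of the normal model used by Rosenman et al. (2020). Section 4.4 treats enrollment in whole units.

### 3.2 Loss Function and Safety

The loss is $\sum_kd_k(\hat\tau_k-\tau_k)^2$, with $d_k>0$. Define

$$p_k=\frac{d_k\sigma_k^2}{\sum_jd_j\sigma_j^2},\qquad \langle x,y\rangle=\sum_kp_kx_ky_k,\qquad\|x\|^2=\langle x,x\rangle .$$

Thus $p_k$ is the share of stratum $k$ in the planned risk, and we put $p_{\max}=\max_kp_k$. After rescaling, the loss is $\|\hat\theta-\theta\|^2$. The planned trial reports $X=(X_k(1))_k$ and has risk 1. The observational study reports $0$ and has loss $u=\|\theta\|^2$.

Put $Z=X-\theta$ and $Q=\|X\|^2$. In these units, the estimator $\kappa_{1+}$ of Rosenman et al. is $(1-1/Q)_+X$.

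A *procedure* chooses enrollment fractions $T=(T_1,\dots,T_K)\in[0,1]^K$ adaptively and then reports $\hat\theta$. Formally, let $\mathcal F_t$, $t\in[0,1]^K$, be the right-continuous filtration generated by auxiliary randomization and the paths $X_k$ on $[0,t_k]$. We require that $\{T\le t\}\in\mathcal F_t$ and that $\hat\theta$ be $\mathcal F_T$-measurable. The total enrollment is $N=\sum_kn_kT_k\le n$.

A procedure is *safe* if $E_\theta\|\hat\theta-\theta\|^2\le1$ for every $\theta\in\mathbb R^K$. We study

$$N^\star(b)=\inf_{\text{safe procedures}}\ \sup_{\|\theta\|^2\le b}E_\theta N .$$

The bound $b$ enters only the evaluation of cost. Safety is required whether or not it holds.

The answer involves

$$H=\sum_kn_kp_k\log\frac1{p_k},\qquad \gamma=2\varphi(1)=\sqrt{\frac2{\pi e}}\approx0.484,$$

where $\varphi$ is the standard normal density. For equal strata, meaning $p_k=1/K$ and $n_k=n/K$, we have $H=(n/K)\log K$.

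### 3.3 Distributional Facts

Each $T_k$ is a stopping time for the filtration of $X_k$ enlarged by all other paths and the randomization. On $\mathcal F_T$, the likelihood of $\theta$ relative to $0$ is

$$\prod_k\ell_k(\theta_k),\qquad \ell_k(a)=\exp\{aX_k(T_k)-a^2T_k/2\}.\tag{1}$$

This is immediate when $T$ takes finitely many values, and follows in general by rounding $T$ upward.

The Gaussian moment generating function gives $\log Ee^{s(Q-1-u)}\le s^2p_{\max}(2+4u)$ for $|s|\le1/(4p_{\max})$. Hence

$$P\{\pm(Q-1-u)\ge x\}\le\exp\Big\{-\frac{x^2}{8(1+2u)p_{\max}}\Big\},\qquad0\le x\le1+2u.\tag{2}$$

## 4 Proposed Procedures

### 4.1 Preliminaries

We start with one stratum. Let $\varphi_t$ be the $N(0,t)$ density. For $0<\delta<t$, put $y=\delta/t$, $z=X(t)/\sqrt t$, and

$$M_\delta(t)=\frac{\varphi_{t-\delta}(X(t))}{\varphi_t(X(t))}=(1-y)^{-1/2}\exp\Big\{-\frac{yz^2}{2(1-y)}\Big\}.$$

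Define the cutoff

$$C(\delta)=\inf\{t\in(\delta,1):M_\delta(t)>1\},\qquad\inf\emptyset=1 .$$

The inequality $M_\delta(t)>1$ is equivalent to

$$z^2<\frac{1-y}{y}\log\frac1{1-y}=1-\frac y2-\frac{y^2}6-\cdots .$$

So $C(\delta)$ is nondecreasing and right-continuous in $\delta$. Roughly, enrollment continues while the trial differs from the observational estimate by more than one standard error.

**Lemma 1.** *For any drift:*

*(a) $P\{C(\delta)\ge t\mid X(t)\}=(1-M_\delta(t))_+$ for $\delta<t\le1$.*

*(b) $E\{C(\delta)\mid X(1)=x\}\le\frac\delta2\{\gamma\log_+(1/\delta)+x^2+5\}$ for all $\delta>0$.*

*Proof.* Given $X(t)=x$, the earlier path is a Brownian bridge. For $\delta<s<t$,

$$E\{M_\delta(s)\mid X(t)=x\}=\int\frac{\varphi_{s-\delta}(v)}{\varphi_s(v)}\,\frac{\varphi_s(v)\varphi_{t-s}(x-v)}{\varphi_t(x)}\,dv=\frac{\varphi_{t-\delta}(x)}{\varphi_t(x)} .$$

Thus $M_\delta$, run backward from $t$, is a continuous nonnegative martingale. It tends to 0 as $s\downarrow\delta$, because $X(\delta)\neq0$ almost surely. By optional stopping, it exceeds 1 with probability $\min\{1,M_\delta(t)\}$. This proves (a).

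Part (b) is trivial for $\delta\ge1$. Otherwise, $e^v\ge1+v$ and $-\log(1-y)\ge y$ give

$$M_\delta(t)\ge(1-y)\Big\{1+\frac{3y}2-\frac{yz^2}{2(1-y)}\Big\}=1-\frac y2(z^2-1)-\frac32y^2 .$$

Given $X(1)=x$, we have $z\sim N(\sqrt t\,x,1-t)$. For a standard normal $G$, $E(1-G^2)_+=\gamma$. Centering $z$ can only increase $E(1-z^2)_+$, so

$$E(z^2-1)_+=tx^2-t+E(1-z^2)_+\le tx^2-t+E\{1-(1-t)G^2\}_+\le tx^2+\gamma .$$

By (a) and the Markov property,

$$E\{C(\delta)\mid X(1)=x\}\le\delta+\int_\delta^1\Big\{\frac{\delta(\gamma+tx^2)}{2t}+\frac{3\delta^2}{2t^2}\Big\}dt,$$

which gives (b). ∎

### 4.2 The Audit Procedure

The quantity $Q-1$ is an unbiased estimate of the observational loss $u$, but computing it takes the whole trial. We instead generate a counter that grows at rate $Q$ while enrolling few units.

Fix $\alpha,h>0$, $A\ge1$, $m\ge1$, and an estimator $\kappa(X)$ for the completed trial. Split $x^2=\rho(x)+\omega(x)$, where $\rho(x)=(x^2-1)\mathbf 1\{|x|>A\}$. Then $0\le\omega\le A^2$. Put

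$$\lambda=\sum_kp_k\rho(X_k),\qquad w=\sum_kp_k\omega(X_k),\qquad\text{so that }\lambda+w=Q .$$

A level $s$ rises from zero, and a counter $Y(s)$ starts at zero.

1. **Sweep.** At level $s$, stratum $k$ is enrolled up to $C_k(2sp_k)$. Let $R_k$ be the first level at which this equals 1, so that $X_k$ is known. If $\rho(X_k)>0$, schedule an alarm at level
$$E_k=-\frac{\log M_{k,\,2R_kp_k}(1)}{p_k\rho(X_k)} .$$
Schedule further alarms after independent exponential gaps of rate $p_k\rho(X_k)$. Each alarm adds 1 to $Y$.
2. **Spot checks.** At the points of an independent Poisson process of rate $mA^2$, draw a stratum with probabilities $p_k$ and complete it. With probability $\omega(X_k)/A^2$, add $1/m$ to $Y$.
3. **Stopping.** Let $S=\inf\{s:Y(s)\le\alpha s-h\}$. If $S<\infty$, end enrollment at level $S$ and report the observational estimate $\hat\theta=0$. If $S=\infty$, the trial is completed, and we report $\kappa(X)$.

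A stratum completed by a spot check takes part in the sweep through its recorded path. All strata are complete by level $1/(2\min_kp_k)$. Beyond that level, whether $S<\infty$ is settled by randomization alone.

**Lemma 2.** *Let $\pi=P(S<\infty\mid X)$ and $\Psi(r)=\alpha r-\lambda(1-e^{-r})-mw(1-e^{-r/m})$.*

*(a) $E_k\ge R_k$, so the procedure uses only enrolled data. Given $X$, we have $Y=Y_1+Y_2/m$, where $Y_1,Y_2$ are independent Poisson processes of rates $\lambda$ and $mw$.*

*(b) If $r>0$ and $\Psi(r)\le0$, then $\pi\le e^{-hr}$, with equality when $\Psi(r)=0$.*

*(c) If $Q<\alpha$, then $\pi=1$ and*

$$E(N\mid X)\le\frac h{\alpha-Q}\Big[\gamma H+\Big\{5+Q+mA^2+\log_+\frac\alpha{2h}\Big\}n_{\max}\Big].$$

*Proof.* Condition on $X$ throughout. The paths are then independent bridges whose laws do not involve $\theta$.

(a) Suppose $\rho(X_k)>0$, and write $\delta=2sp_k$. Then

$$-\frac d{ds}\log M_{k,\delta}(1)=p_k\frac{X_k^2-1+\delta}{(1-\delta)^2}\ge p_k\rho(X_k).$$

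Hence $M_{k,\delta}(1)$ decreases continuously from 1 to 0, and by Lemma 1(a) it equals $P(R_k>s\mid X)$. Its negative logarithm at $s=R_k$ is therefore standard exponential, and is at least $R_kp_k\rho(X_k)$.

So $E_k\ge R_k$, and the alarms of stratum $k$ form a Poisson process of rate $p_k\rho(X_k)$. These processes are independent of one another and of the spot checks. Superposition and thinning finish the proof.

(b) The process $\exp\{r(\alpha s-Y(s))-s\Psi(r)\}$ is a martingale, and $\alpha s-Y(s)$ has no upward jumps. Optional stopping gives the inequality. If $\Psi(r)=0$, strict convexity gives $\alpha-Q=\Psi'(0)<0$. The stopped martingale is then bounded and tends to 0 on $\{S=\infty\}$, which gives equality.

(c) Wald's identity gives $(\alpha-Q)E(S\wedge s\mid X)\le h$, so $E(S\mid X)\le h/(\alpha-Q)$. The spot checks cost at most $n_{\max}mA^2E(S\mid X)$ in expectation.

For the sweep, let $S_k$ be the stopping level computed without the alarms of stratum $k$. Then $h/\alpha\le S_k\le S$, and $S_k$ is independent of the $k$th bridge. We claim that

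$$C_k(2Sp_k)=C_k(2S_kp_k).$$

If the right side is 1, this follows from monotonicity. Otherwise $E_k\ge R_k>S_k$, so stratum $k$ has raised no alarm by level $S_k$, and $S=S_k$.

Lemma 1(b) now gives

$$E\{C_k(2Sp_k)\mid X\}\le E(S\mid X)\,p_k\Big\{\gamma\log\frac1{p_k}+\log_+\frac\alpha{2h}+X_k^2+5\Big\}.$$

Multiply by $n_k$ and sum. ∎

### 4.3 A Finite-Sample Guarantee

**Theorem 1 (Exact dominance).** *Under Assumption 1, take $\alpha=3/2$, $h=2$, $A=m=1$ and $\kappa=\kappa_{1+}$. If $p_{\max}\le1/18$, the audit procedure has risk strictly below 1 for every $\theta$. On $\{Q<3/2\}$,*

$$E(N\mid X)\le\frac{2\{\gamma H+(6+Q)n_{\max}\}}{3/2-Q}.$$

*Proof.* The enrollment bound is Lemma 2(c). By Lemma 2, $\pi=1$ for $Q<3/2$. For $Q>3/2$,

$$\pi=e^{-2r},\qquad\text{where } Q=\frac32\,\frac r{1-e^{-r}} .$$

Put $c=\min(1,1/Q)$ and $f=\pi+(1-\pi)c$. These are Lipschitz functions of $Q$, and the risk equals

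$$1-2E\langle Z,fX\rangle+E\big[\{\pi+(1-\pi)c^2\}Q\big].$$

By Stein's identity, $E\langle Z,fX\rangle=E\{f+2f'\sum_kp_k^2X_k^2\}$. One minus the risk is therefore at least the expectation of

$$\Delta=2f-\{\pi+(1-\pi)c^2\}Q-4p_{\max}Q|f'| .$$

For $Q<3/2$ we have $\Delta=2-Q>0$. For $Q>3/2$,

$$Q\Delta=1-\pi(Q-1)^2-4p_{\max}Q^2|f'|,\qquad Q^2|f'|\le1+Q(Q-1)|\pi'| .$$

Since $r/(1-e^{-r})=r/2+(r/2)\coth(r/2)$, we have $dQ/dr\ge3/4$. Hence $|\pi'|\le8\pi/3$.

With $v=e^{-r/2}\in(0,1)$, we have $\pi=v^4$ and $Q\le3/(2v)$. It follows that

$$\pi(Q-1)^2\le v^2(\tfrac32-v)^2\le\tfrac{81}{256},\qquad \pi Q(Q-1)\le\tfrac32v^2(\tfrac32-v)\le\tfrac34 .$$

Thus $Q^2|f'|\le3$, and $Q\Delta\ge1-81/256-12p_{\max}>0$. ∎

By (2), for fixed $u<1/2$, $Q$ stays bounded away from $3/2$ except with probability exponentially small in $1/p_{\max}$. With 200 equal strata and $Q=1$, the bound is about 38 strata's worth of units.

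### 4.4 Practical Considerations

Suppose units enter in treated–control pairs whose contrasts are Gaussian with known variance. Then $X_k$ is seen only on a grid, but it can be interpolated with simulated Brownian bridges. Running our procedures on the interpolated paths costs at most one extra pair per stratum.

Safety therefore remains exact, and the enrollment bounds increase by at most $2K$. The lower bounds below apply unchanged to procedures based on these contrasts. In particular, Theorem 2 holds for pairwise enrollment when $K=o(H)$. For equal strata this means $n/K\gg K/\log K$.

The guarantee concerns the aggregate loss. A trial that stops early leaves most strata with little randomized evidence of their own, so it is not detachable in the sense of Rosenman and Miratrix (2022).

## 5 The Smallest Safe Trial

### 5.1 Accurate Observational Estimates

**Assumption 2 (Many small strata).** As $K\to\infty$, $p_{\max}\le K^{-c_0}$ for a fixed $c_0>0$, and $n_{\max}/H\to0$.

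The second condition follows from the first when the $n_k$ are within a constant factor of one another.

For $b\in[0,1)$, let $\bar b\in(1,e]$ solve $\int_b^{\bar b}\log x\,dx=0$. Equivalently,

$$(\bar b-b)\log\bar b=\bar b-b-b\log(\bar b/b),\tag{3}$$

where the last term is 0 at $b=0$.

**Theorem 2 (Optimal enrollment).** *Under Assumptions 1 and 2, for each fixed $b\in[0,1)$,*

$$N^\star(b)=\Big(\frac{\gamma}{\bar b-b}+o(1)\Big)\sum_kn_kp_k\log\frac1{p_k}.$$

*The upper bound is attained by audit procedures that are exactly safe for all large $K$. The lower bound holds even for procedures whose maximum risk is $1+o(1)$.*

*Proof.* See Appendices A and B. ∎

The constant is about $0.178$ at $b=0$ and $0.44$ at $b=1/2$. The last sentence of the theorem shows that exact dominance costs nothing extra to first order.

The two factors have an informal explanation. One unit of level costs about $\gamma H$ participants. Returning the observational estimate when its loss is $u>1$ can be afforded only with probability about $1/u$. The fastest Poisson test obeying this constraint needs $1/(\bar b-b)$ units of level when the true loss is $b$.

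The next inequality is the reason that no other way of sampling a stratum improves on $\gamma$.

**Lemma 3.** *For each $\varepsilon>0$ there is $R>1$ with the following property. If $T$ is a bounded stopping time of a standard Brownian motion $X$, and $\ell(a)=e^{aX(T)-a^2T/2}$, then*

$$E\int_{\mathbb R}\ell(a)\mathbf 1\{\ell(a)>R\}\,\frac{da}{|a|^3}\le\frac{1+\varepsilon}\gamma\,ET .$$

*Proof.* Let $W=0$ on $[0,1]$. For $z\ge1$, let

$$W(z)=\frac{(z-1)^2}\gamma+\int_1^z\frac{(z-y)^2}{2\varphi(y)}\,dy .$$

On $z>1$ we have $W'''=1/\varphi$. Therefore $W''/2-zW'/2+W$ has second derivative $(W''''-zW''')/2=0$. At $z=1+$ its value is $1/\gamma$, and its slope is $1/\{2\varphi(1)\}-1/\gamma=0$. It thus equals $1/\gamma$ throughout $z>1$.

The function $V(x,t)=tW(|x|/\sqrt t)$ is nonnegative, $C^1$ and piecewise $C^2$ for $t>0$. It satisfies

$$(\partial_t+\tfrac12\partial_x^2)V=\gamma^{-1}\mathbf 1\{x^2>t\}.$$

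By l'Hôpital's rule, $W(z)\sim1/\{z^3\varphi(z)\}$. Hence $EV(X(t_0),t_0)$ is a finite multiple of $t_0$. Apply Itô's formula on $[t_0,T\vee t_0]$, localize, and let $t_0\downarrow0$. With $V=0$ at $T=0$, Fatou's lemma gives

$$EV(X(T),T)\le ET/\gamma .$$

By scaling, the integral in the statement equals $TJ_R(|X(T)|/\sqrt T)$, where

$$J_R(z)=\int_{\{y>0:\ yz-y^2/2>\log R\}}e^{yz-y^2/2}y^{-3}\,dy .$$

Take $R\ge e$, so that $y>1/z$ on the domain of integration, and fix $\eta\in(0,1)$. The range $y\le(1-\eta)z$ contributes at most $z^4e^{(1-\eta^2)z^2/2}$. The rest contributes at most $\{(1-\eta)z\}^{-3}/\varphi(z)$.

So $J_R\le J_e\le(1+o(1))W$ as $z\to\infty$. Also $J_R(z)=0$ when $z^2\le2\log R$. For large $R$ we therefore have $J_R\le(1+\varepsilon)W$ everywhere. ∎

### 5.2 Less Accurate Estimates and Balanced Designs

**Theorem 3 (Linear regime).** *Under Assumption 1, suppose $p_{\max}\to0$ and the plan uses Neyman allocation, so that $p_k=n_k/n$. For each fixed $b\ge1$,*

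$$N^\star(b)=(1-1/b+o(1))\,n .$$

*Proof.* See Appendix C. ∎

The logarithmic regime thus ends where the observational estimate ceases to be more accurate than the planned trial. It also requires unequal enrollment.

**Proposition 1.** *Under Assumption 1 with equal strata, every safe procedure with $T_1=\dots=T_K$ has $E_0N\ge n/(22\sqrt K)$.*

*Proof.* Let $t=1/(8\sqrt K)$, and let $P'$ be the law under independent $N(0,4)$ priors on the $\theta_k$. On $\{T_1\le t\}$, the posterior risk is at least $4/(1+4t)\ge8/3$. Safety gives $P'(T_1\le t)\le3/8$.

The divergence of $P_0$ from $P'$, for the paths up to time $t$, is

$$\frac K2\Big\{\log(1+4t)-\frac{4t}{1+4t}\Big\}\le4Kt^2=\frac1{16}.$$

Pinsker's inequality gives $P_0(T_1\le t)\le5/8$. Hence $E_0N\ge3nt/8$. ∎

## 6 Conclusion

In the Gaussian model with known variances, the guarantee that makes shrinkage attractive for data fusion can be kept while most of the trial is omitted. With many small strata and observational loss bounded below the planned risk, the necessary enrollment is a weighted entropy times an explicit constant.

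Several questions remain open. We have not treated estimated variances or non-Gaussian outcomes, which matter because the design looks at very small samples in most strata. The procedures attaining Theorem 2 are tuned to $b$, although their safety does not depend on that bound being true. The leading term also exceeds the $O(n_{\max})$ terms by only a logarithmic factor for equal strata, so Theorem 1 is the better guide at moderate $K$. At $b=1$ we have not determined the order of $N^\star$.

# Appendix

## A Proof of Theorem 2: Upper Bound

### A.1 The estimator for a completed trial

We use a weighted version of Stein's (1981) truncated estimator. For $\zeta\in[0,1/8]$, define

$$a(x)=\min\Big\{a\ge0:\sum_{k:|x_k|>a}p_k\le\zeta\Big\},\qquad\psi_k(x)=\operatorname{sign}(x_k)\min\{|x_k|,a(x)\}.$$

Put $q=\|\psi\|^2$, $c=\min(1,1/q)$, and $\kappa^\zeta(x)=x-c\psi$. The case $\zeta=0$ is $\kappa_{1+}$.

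**Lemma 4.** *If $p_{\max}\le1/16$, then $\kappa^\zeta$ has risk at most $1-1/\{2(2+u)\}$.*

*Proof.* The map $\psi$ is Lipschitz and positively homogeneous. Almost everywhere, $a(x)$ locally equals a single $|x_j|$, and $\partial_k\psi_k=\mathbf 1\{|x_k|\le a\}$.

The function $q$ is nondecreasing in each $|x_k|$. Hence $0\le\psi_k\partial_kq\le x_k\partial_kq$, and Euler's identity gives $\sum_kx_k\partial_kq=2q$. Therefore

$$\sum_kp_k\partial_k(c\psi_k)\ge c(1-\zeta-2p_{\max}).$$

Since $c^2q\le c$, Stein's identity shows that one minus the risk is at least $(1-2\zeta-4p_{\max})Ec\ge Ec/2$. Finally, $c\ge1/(1+Q)$, so Jensen's inequality gives $Ec\ge1/(2+u)$. ∎

### A.2 The stopping boundary

The function $N^\star$ is nondecreasing and $\bar b$ is continuous in $b$, so we may assume $b>0$. Put

$$r_*=\log\frac{\bar b}b,\qquad\beta=\frac{\bar b-b}{r_*},\qquad h=\frac{\beta-b}{\bar b-b}.$$

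As $\beta$ is the logarithmic mean of $b$ and $\bar b$, we have $0<h<1$.

The function $\log\{\beta r/(1-e^{-r})\}$ is concave, because its second derivative is $-r^{-2}+\{2\sinh(r/2)\}^{-2}$. At $r_*$ its slope is $h$ and its value is $\log\bar b$, which equals $hr_*$ by (3). It thus lies below the line $hr$:

$$\frac{\beta r}{1-e^{-r}}\le e^{hr}\qquad(r>0).\tag{4}$$

Letting $r\downarrow0$ shows that $\beta\le1$.

Fix $\eta>0$ with $\beta'=(1-\eta)\beta>b$. We use the audit procedure with $\alpha=1+\beta'$, this $h$, and $\kappa=\kappa^\zeta$. The constants $\zeta,A,m$ are chosen below and do not depend on $K$. With $L=\|\kappa^\zeta(X)-\theta\|^2$, the conditional risk given $X$ is

$$\pi u+(1-\pi)L.\tag{5}$$

### A.3 Safety for large $u$

For every $A$ and $m$, we have $\Psi(r)\le2r-Q(1-e^{-r})$. If $Q\ge4$, this is negative at $r=Q/4$. Lemma 2(b) therefore gives $\pi\le e^{1-hQ/4}$, a bound that is trivial for $Q<4$.

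The Gaussian moment generating function gives $Ee^{-hQ/4}\le e^{-hu/8}$. By (5) and Lemma 4, the risk is at most

$$1-\frac1{2(2+u)}+ue^{1-hu/8}.$$

This is below 1 for all $u\ge U$, where $U$ depends only on $h$.

### A.4 Safety for $u\le U$

Put $Q_0=U+2$. Choose $\varepsilon\in(0,1/6)$ with $9\varepsilon\le1/Q_0$ and $\varepsilon+16\varepsilon/\beta\le\eta$. Then choose $\zeta\in(0,1/8]$, $A\ge1$, $r_0>0$ and $m\ge1$, in that order, so that

$$\sqrt{Q_0}\,(4\zeta)^{1/4}\le\varepsilon,\qquad\frac{Q_0^2}{\zeta A^2}\le\varepsilon,\qquad Ue^{-hr_0}\le\varepsilon,\qquad\frac{Q_0r_0}{2m}\le\varepsilon .$$

Let $\mathcal G$ be the event

$$\big|\|Z\|^2-1\big|\le\varepsilon,\qquad|\langle Z,\theta\rangle|\le\varepsilon,\qquad\sum_kp_kZ_k^4\le4 .$$

By Chebyshev's inequality, $P(\mathcal G)\to1$ uniformly in $u\le U$. Since $\|c\psi\|\le1$, (5) is at most $U+(\|Z\|+1)^2$, which is uniformly integrable. The complement of $\mathcal G$ therefore contributes $o(1)$ to the risk. It remains to show that (5) is at most $1-\varepsilon$ on $\mathcal G$.

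*The loss of the completed trial.* On $\mathcal G$ we have $|Q-1-u|\le3\varepsilon$, so $Q\le Q_0$. The vector $X-\psi$ has norm at most $\sqrt Q$ and is supported on strata of total weight at most $\zeta$. Two applications of Cauchy–Schwarz give

$$|\langle Z,X-\psi\rangle|\le\sqrt{Q_0}\,(4\zeta)^{1/4}\le\varepsilon .$$

Thus $\langle Z,\psi\rangle\ge1-3\varepsilon$. It follows that

$$L=\|Z-c\psi\|^2\le1-c+7\varepsilon,\qquad q\ge\frac{(1-3\varepsilon)^2}{1+\varepsilon}\ge1-7\varepsilon .$$

The strata with $|X_k|\ge a(X)$ have total weight above $\zeta$, so $a(X)^2\le Q/\zeta$. Those with $|X_k|>A$ have total weight at most $Q/A^2$. Hence $q\le w+Q^2/(\zeta A^2)\le w+\varepsilon$.

Put $v=w-1$. Using $1-c\le(q-1)_+$ and $c\ge1/Q_0$, we obtain

$$v\ge-8\varepsilon,\qquad L\le v+15\varepsilon,\qquad L\le1-1/Q_0+7\varepsilon,\qquad u\le\lambda+v+3\varepsilon.\tag{6}$$

*The stopping probability.* Put $g=\beta'-v+\varepsilon$. For $0<r\le r_0$, the choice of $m$ gives

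$$\Psi(r)\le gr-\lambda(1-e^{-r}).$$

Suppose first that the right side is nonpositive at $r_0$. Then $\pi u\le Ue^{-hr_0}\le\varepsilon$. By (6), (5) is at most $1-1/Q_0+8\varepsilon\le1-\varepsilon$.

Otherwise $g>0$, and we claim that $\pi\lambda\le g/\beta$. This is clear if $\lambda\le g$. If $\lambda>g$, there is a root $r\in(0,r_0)$ of $gr=\lambda(1-e^{-r})$. Lemma 2(b) and (4) then give

$$\pi\lambda\le\frac{gr\,e^{-hr}}{1-e^{-r}}\le\frac g\beta .$$

By (6), (5) is now at most

$$v+\frac g\beta+15\varepsilon=1-\eta-v\Big(\frac1\beta-1\Big)+\frac\varepsilon\beta+15\varepsilon\le1-\eta+\frac{16\varepsilon}\beta\le1-\varepsilon .$$

So the procedure is safe for all large $K$.

### A.5 Enrollment

Let $u\le b$ and $0<\varepsilon'<\beta'-b$. By (2) and Assumption 2, $P(Q>1+b+\varepsilon')=o(1/K)$ uniformly. Since $N\le Kn_{\max}$, this event contributes $o(H)$ to $E_\theta N$. On its complement, Lemma 2(c) applies. Hence

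$$\sup_{\|\theta\|^2\le b}E_\theta N\le\Big\{\frac{\gamma h}{\beta'-b-\varepsilon'}+o(1)\Big\}H .$$

Let $\varepsilon'$ and $\eta$ tend to zero, and use $h/(\beta-b)=1/(\bar b-b)$. A diagonal choice gives a single sequence of safe procedures attaining the bound. ∎

## B Proof of Theorem 2: Lower Bound

Consider procedures with maximum risk at most $1+o(1)$, and let $\bar N=\sup_{\|\theta\|^2\le b}E_\theta N$. Passing to a subsequence, we may assume $\bar N=O(H)$, since otherwise there is nothing to prove. We compare two priors that spread the observational loss over all scales of error.

### B.1 The priors

Fix $\varepsilon\in(0,1)$. Put $a_k=p_k^{-(1-\varepsilon)/2}$ and

$$\nu_k(da)=\frac{n_k}{(1-\varepsilon)H}\,\mathbf 1\{1\le|a|\le a_k\}\,\frac{da}{|a|^3}.$$

Its total mass $|\nu_k|$ and its moment $\int|a|\,d\nu_k$ are both $O(n_k/H)$, and so tend to zero uniformly in $k$. Moreover,

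$$g_k:=\int a^2\,d\nu_k=\frac{n_k}H\log\frac1{p_k},\qquad\sum_kp_kg_k=1 .$$

For fixed $v\ge0$ and large $K$, let the $\theta_k$ be independent. Give $\theta_k$ mass $1-v|\nu_k|$ at zero, plus the measure $v\nu_k$. Write $P_v$ for the resulting law.

Take $v_1=\bar b$. Take any $v_0\in(0,b)$ if $b>0$, and $v_0=0$ if $b=0$.

Under $P_{v_0}$, $\|\theta\|^2$ has mean $v_0$ and is a sum of independent terms in $[0,K^{-c_0\varepsilon}]$. Chernoff's inequality gives $P_{v_0}(\|\theta\|^2>b)=o(1/K)$. Since $N\le Kn_{\max}$,

$$E_{v_0}N\le\bar N+o(H).\tag{7}$$

Let $P^{(k)}$ denote $P_{v_0}$ conditioned on $\theta_k=0$. Under this law, $X_k$ is a standard Brownian motion and $T_k$ is a bounded stopping time. Also,

$$(1-v_0|\nu_k|)\,E^{(k)}T_k\le E_{v_0}T_k.\tag{8}$$

### B.2 Information is limited by enrollment

Put $\Lambda_k=\int(\ell_k-1)\,d\nu_k$. By (1), the density of $P_v$ on $\mathcal F_T$, relative to $\theta=0$, is $\prod_k(1+v\Lambda_k)$.

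Let $\mathcal D(x,y)=x\log(x/y)-x+y$. Since $E^{(k)}\Lambda_k=0$, the divergence of $P_{v_0}$ from $P_{v_1}$ on $\mathcal F_T$ is

$$\mathrm{KL}=\sum_kE^{(k)}\mathcal D(1+v_0\Lambda_k,\,1+v_1\Lambda_k).$$

Take $R$ from Lemma 3 and split $\Lambda_k=\Lambda_k'+\Lambda_k''$, where

$$\Lambda_k'=\int\ell_k\mathbf 1\{\ell_k>R\}\,d\nu_k,\qquad\Lambda_k''=\int\big(\ell_k\mathbf 1\{\ell_k\le R\}-1\big)\,d\nu_k .$$

The function $\mathcal D$ is convex and homogeneous of degree one, hence subadditive. It also satisfies $\mathcal D(x,y)\le(x-y)^2/y$. As $\Lambda_k''\ge-|\nu_k|$, for large $K$ we get

$$\mathcal D(1+v_0\Lambda_k,1+v_1\Lambda_k)\le\mathcal D(v_0,v_1)\Lambda_k'+2v_1^2(\Lambda_k'')^2 .$$

Lemma 3 gives

$$E^{(k)}\Lambda_k'\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{n_kE^{(k)}T_k}{\gamma H}.$$

For the other term, there is a finite $B_R$ such that

$$(\ell\mathbf 1\{\ell\le R\}-1)^2\le B_R(\ell-1-\log\ell)\qquad\text{for all }\ell>0 .$$

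Optional stopping gives $E^{(k)}\{\ell_k(a)-1-\log\ell_k(a)\}=a^2E^{(k)}T_k/2$. By Minkowski's integral inequality,

$$E^{(k)}(\Lambda_k'')^2\le\frac{B_R}2\Big(\int|a|\,d\nu_k\Big)^2E^{(k)}T_k=o(1)\,\frac{n_kE^{(k)}T_k}H ,$$

uniformly in $k$. Summing over $k$ and using (7) and (8),

$$\mathrm{KL}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\mathcal D(v_0,v_1)}\gamma\cdot\frac{\bar N}H+o(1).\tag{9}$$

### B.3 Safety requires information

Call stratum $k$ *quiet* if $|\log\ell_k(a)|\le\varepsilon$ for all $|a|\le a_k$.

Under $P_{v_1}$, the posterior is a product measure by (1). For a quiet stratum, its $k$th factor is at least $e^{-2\varepsilon}$ times the prior. The posterior variance of $\theta_k$ is then at least $e^{-2\varepsilon}v_1g_k$.

Consider the event

$$\mathcal E=\Big\{\sum_{k\text{ quiet}}p_kg_k\ge1-\varepsilon\Big\}\in\mathcal F_T .$$

On $\mathcal E$, the posterior risk of every estimate is at least $(1-\varepsilon)e^{-2\varepsilon}v_1$. The Bayes risk is at most $1+o(1)$, so

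$$P_{v_1}(\mathcal E)\le\frac{e^{2\varepsilon}+o(1)}{(1-\varepsilon)v_1}.\tag{10}$$

A stratum is quiet whenever $a_k|X_k(T_k)|\le\varepsilon/2$ and $a_k^2T_k\le\varepsilon$. Using $E^{(k)}X_k(T_k)^2=E^{(k)}T_k$, Markov's inequality and (8),

$$P_{v_0}(k\text{ is not quiet})\le v_0|\nu_k|+5\varepsilon^{-2}a_k^2E_{v_0}T_k .$$

Multiply by $p_kg_k$ and sum:

$$E_{v_0}\sum_{k\text{ not quiet}}p_kg_k\le o(1)+\frac5{\varepsilon^2}\max_k\Big(p_k^\varepsilon\log\frac1{p_k}\Big)\frac{E_{v_0}N}H\longrightarrow0 .$$

Hence $P_{v_0}(\mathcal E)\to1$. Data processing for the event $\mathcal E$, together with (10), yields

$$\liminf\mathrm{KL}\ge\log v_1-2\varepsilon+\log(1-\varepsilon).$$

Combine this with (9). Let $\varepsilon\downarrow0$ and then, if $b>0$, let $v_0\uparrow b$. By (3),

$$\liminf\frac{\bar N}H\ge\frac{\gamma\log\bar b}{\mathcal D(b,\bar b)}=\frac\gamma{\bar b-b}.\qquad∎$$

## C Proof of Theorem 3

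*Lower bound.* Use independent $N(0,v)$ priors with $0<v<b$. By (1), the posterior variance of $\theta_k$ is $v/(1+vT_k)$. Safety, the identity $p_k=n_k/n$, and Jensen's inequality give

$$1\ge\sum_kp_kE\frac v{1+vT_k}\ge\frac v{1+vEN/n}.$$

So $EN\ge(1-1/v)n$. The prior gives probability $o(1)$ to $\{\|\theta\|^2>b\}$, and $N\le n$. Letting $v\uparrow b$ proves the bound.

*Upper bound.* Fix $b'>b$ and $t\in(1-1/b',1)$. Enroll a fraction $t$ of every stratum. If $\|X(t)\|^2/t\le1+tb'$, stop and report $b'X(t)/(1+b't)$. Otherwise complete the trial and report $\kappa_{1+}$.

Uniformly for bounded $u$, the losses of these two estimators differ by $o(1)$ in $L^1$ from

$$\frac{b'^2t+u}{(1+b't)^2}\qquad\text{and}\qquad\frac u{1+u},$$

respectively. The first equals $b'/(1+b't)<1$ at $u=b'$. Hence, for some $b''>b'$, both are bounded away from 1 on $u\le b''$. The risk on that set is below 1 for large $K$.

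For $u>b''$, apply (2) to $X(t)/\sqrt t$. The probability of stopping early is at most $e^{-c_1u/p_{\max}}$, and the loss on that event is at most $c_2(1+u)$, for fixed $c_1,c_2>0$. By Lemma 4, the risk is at most

$$1-\frac1{2(2+u)}+c_2(1+u)e^{-c_1u/p_{\max}}.$$

For large $K$, this is below 1 for all $u>b''$. The procedure is therefore safe.

When $u\le b$, it stops early with probability tending to 1 uniformly, so $E_\theta N\le(t+o(1))n$. Let $t\downarrow1-1/b'$ and $b'\downarrow b$. ∎
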